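\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\calV}{\mathcal V}
\newcommand{\Mt}{\widetilde M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cross}{cr}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}

\title{The Exact Leading Constant for Neural Networks\\
with Affine Latent Parameterizations}
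\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the $P$ weights and biases of a fully connected ReLU network are
affine functions of $M$ latent coordinates, and that only these coordinates
depend on the target. Zhang showed that the best worst-case uniform error on
the $\alpha$-H\"older ball of $[0,1]^d$ has order
$(P\min\{M,P\})^{-\alpha/d}$. We determine the number of bits behind this law.
When $M\to\infty$ and $M=o(P)$, the largest possible pseudo-dimension is
$(\kappa+o(1))MP$, where
\[
 \kappa=\tfrac1{12}\log_26=0.2154\ldots
\]
In the same regime, for $1\le p<\infty$, the minimax $L^p$ error is
asymptotically equal to the error of the best unrestricted code with
$\kappa MP$ bits. In the uniform norm we locate the error within a factor that
is at most two and tends to one with the dimension. The constant comes from an
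extremal theorem: a network of width two with $L$ hidden layers crosses a
level at most $6^{L/2}$ times, and this is attained for every even $L$. No
other architecture has a larger growth rate per parameter, so the maximal
number of linear regions of a fully connected network with $P$ parameters is
$6^{P/12+o(P)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Weight sharing and subspace training control a large network through a short
vector. The vector identifies the task, and the network turns it into a
function. Each has a cost, and one would like to know how much accuracy the two
costs buy together.

\citet{zhang} made this question precise. An architecture $\Phi$ with at most
$P$ parameter slots and an affine map $\calA$ from $\R^M$ to its parameter
space are chosen once for a whole class of targets. A target $f$ is then
approximated by $\Phi_{\calA(\xi)}$ for a suitable $\xi\in\R^M$. On the unit
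H\"older ball, he proved that the optimal uniform error has order
$(P\min\{M,P\})^{-\alpha/d}$. His constants were not meant to be sharp. For
Lipschitz functions of one variable and $M\le P$, they place $MP$ times the
error between $1/256$ and about $2\cdot10^{15}$.

The order of the error says little about the best design, since narrow networks
of many different shapes attain it. The regime $M\ll P$ allows a finer
analysis. There the latent vector can be loaded with a negligible part of the
budget, and almost every slot is available for reading it. This suggests the
following question.
\begin{quote}
Exactly how many bits can one parameter slot extract from one latent
coordinate, and which architecture extracts that many?
\end{quote}

The answer is
\[
 \kappa:=\frac{\log_26}{12},
\]
and it is attained by repeating a block of two layers of width two. For
$1\le p<\infty$ we prove that the minimax $L^p$ error satisfies
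\begin{equation}\label{eq:intro}
 \calE_p(M,P)\sim\Bigl(\frac{H_p}{\kappa MP}\Bigr)^{\alpha/d}
 \qquad\text{as }M\to\infty,\ M/P\to0,
\end{equation}
where $H_p$ is the leading constant in the metric entropy of the H\"older ball.
In the uniform norm, and in the same regime, the interval quoted above shrinks
to $[4.64,\,9.29]$.

The usual devices for extracting digits do not reach $\kappa$. The tent map
gives one bit for every six slots. Alternating layers of widths three and one
give one bit for every five. The optimal block folds an interval six times at a
cost of twelve slots. It uses both dimensions of the state between its two
layers, whereas an iterated tent map projects that state onto a line.

Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove the sharp bound $6^{L/2}$ on the oscillation of networks of
width two. We deduce that the maximal number of linear regions with $P$ slots
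is $6^{P/12+o(P)}$, over all depths, widths and input dimensions.
\item[(ii)] We show that this growth rate bounds the capacity per latent
coordinate for every affine generator, including generators that let every
weight vary.
\item[(iii)] We construct a network that attains this capacity and uses it to
evaluate an asymptotically optimal code for the H\"older ball.
\end{enumerate}

Section~\ref{sec:context} discusses earlier work and the limits of the results,
which are stated in Section~\ref{sec:model}. Section~\ref{sec:upper} contains
the construction, Section~\ref{sec:lower} contains the extremal theorem and the
lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Related work, interpretation, and scope}\label{sec:context}

\subsection{Approximation rates and coding}

Bit extraction goes back to \citet{bmm}. \citet{yarotsky} used it to obtain the
rate $P^{-2\alpha/d}$ when all parameters are free, and \citet{syz} found the
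optimal order in terms of width and depth. The model studied here is that of
\citet{zhang}. \citet{liang} recently proved a parallel law for looped
networks, with a much better dependence on the dimension. \citet{nagler} treats
smooth targets under bounds on the weights. These results determine orders of
magnitude and leave the leading constant undetermined.

Our construction follows the local coding principle of \citet{lupanov} from
circuit complexity: cut a nearly optimal code into short records, retrieve one
record, and decode it at negligible cost. Coding function values by their
increments is the method of \citet{kt}. For the uniform norm we use the median
of shifted approximations \citep{lu}, in the form with $2d+1$ shifts found in
\citet{siegel} and \citet{liang}.

\subsection{Linear regions and capacity}

The iterated tent map of \citet{telgarsky} has width two and $2^L$ oscillations.
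\citet{serra} proved that the maximal number of linear regions for a scalar
input is $\prod_\ell(n_\ell+1)$ when all widths $n_\ell$ are at least three.
For width two their upper bound is $3^L$. Theorem~\ref{thm:regions} identifies
the correct base as $\sqrt6$. We borrow their observation that the dimension of
the image of a region never recovers once it has dropped.

Capacity bounds for real parameters rest on counting polynomial sign patterns
\citep{warren,gj,bhlm}. In the present model they give the bound
$8P\min\{M,P\}$ on the pseudo-dimension \citep[Lemma~5.7]{zhang}. We need the
finer principle that a cell in $r$ variables can be located by at most $r$
equations \citep{warren,km,bpr}. We adapt it to show that only about $M$ inputs
matter at a time. The observation that a layer sees only the parameters
introduced up to that layer is taken from \citet{bhlm} and \citet{liang}.

\subsection{Resource accounting and scope}

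We keep Zhang's conventions. Arithmetic is exact, weights are unbounded, there
are no skip connections, and a slot is counted even when its value is zero. The
value of $\kappa$ belongs to this way of counting.

Formula \eqref{eq:intro} is exact for finite $p$. For $p=\infty$, and for $M$
comparable to $P$, our upper and lower bounds differ by small explicit factors.
The lower bound requires $M\to\infty$, although the growth may be arbitrarily
slow.

\section{Problem formulation and main results}\label{sec:model}

\subsection{Notation and model}

Write $\varrho(t)=\max\{t,0\}$, applied to vectors coordinatewise. An
architecture $\Phi$ has input dimension $n_0$, hidden widths $n_1,\dots,n_L$,
and a scalar affine output, so that $n_{L+1}=1$. It has
$P_\Phi=\sum_{\ell=1}^{L+1}n_\ell(n_{\ell-1}+1)$ slots, and $\Phi_\theta$ is the
function computed with parameter vector $\theta$. A hidden unit is
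\emph{active} if its preactivation is positive. The \emph{pattern} of an input
is the set of active units, and a \emph{linear region} is a nonempty set of all
inputs with a given pattern.

Piecewise affine functions are continuous and have finitely many pieces. For
such a function $g:\R\to\R$, the \emph{crossing number} $\cross(g)$ is the
maximum over $c\in\R$ of the total variation of $\one_{\{g>c\}}$.

Fix $d\ge1$, $0<\alpha\le1$ and $1\le p\le\infty$, and put $\beta=d/\alpha$.
Let $\calH(R)$ consist of the functions $f:[0,1]^d\to[-R,R]$ with
$|f(x)-f(y)|\le\|x-y\|_2^\alpha$, and let $\calH=\calH(1)$. A pair
$(\Phi,\calA)$ is \emph{admissible} if $n_0=d$, $P_\Phi\le P$, and
$\calA:\R^M\to\R^{P_\Phi}$ is affine. Optimizing over admissible pairs, set
\[
 \calE_p(M,P)=\inf_{(\Phi,\calA)}\sup_{f\in\calH}\inf_{\xi\in\R^M}
 \|f-\Phi_{\calA(\xi)}\|_{L^p([0,1]^d)},
\]
and let $\calV(M,P)$ be the largest pseudo-dimension of a family
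$\{\Phi_{\calA(\xi)}:\xi\in\R^M\}$. Thus $\calV(M,P)$ is the largest $m$ for
which some admissible pair and some $(x_1,t_1),\dots,(x_m,t_m)$ produce all
$2^m$ vectors $(\one_{\{\Phi_{\calA(\xi)}(x_i)>t_i\}})_{i\le m}$.

Let $h_R(\varepsilon)$ be the binary logarithm of the least number of closed
$L^p$ balls of radius $\varepsilon$ that cover $\calH(R)$. The centres are
arbitrary, and for $p=\infty$ we use the supremum norm. It is classical that
\begin{equation}\label{eq:classical}
 h_R(\varepsilon)\asymp\varepsilon^{-\beta}\qquad(\varepsilon\to0)
\end{equation}
for all $R\ge1$ and $1\le p\le\infty$ \citep{kt,clements,lorentz}. Define
\[
 H_p=\liminf_{\varepsilon\to0}\varepsilon^\beta h_1(\varepsilon)\in(0,\infty).
\]
Lemma~\ref{lem:code} shows that this is a limit. Hence the best code with $B$
bits has worst-case error $(1+o(1))(H_p/B)^{\alpha/d}$. For $d=\alpha=1$ one has
$H_\infty=1$ \citep{kt}.

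Finally, put $\Mt=\min\{M,P\}$, $M_*=\min\{M,\lfloor P/2\rfloor\}$, and
\[
 \underline B=\kappa M_*(P-M_*),\qquad
 \overline B=\kappa\Mt(P-\Mt/2),\qquad
 \chi_e=\frac{(e+2)(e+3)}6.
\]

\subsection{Main results}

In the first two theorems, $o(1)$ refers to the limit $\min\{M,P\}\to\infty$
with $d,\alpha,p$ fixed.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $\calV(M,P)\ge(1-o(1))\underline B$. Moreover,
\begin{align*}
 \calE_p(M,P)&\le(1+o(1))\,(H_p/\underline B)^{\alpha/d}
 \qquad(1\le p<\infty),\\
 \calE_\infty(M,P)&\le(1+o(1))\,(\chi_dH_\infty/\underline B)^{\alpha/d}.
\end{align*}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
We have $\calV(M,P)\le(1+o(1))\overline B$. Moreover, for $1\le p\le\infty$,
\[
 \calE_p(M,P)\ge(1-o(1))\,(H_p/\overline B)^{\alpha/d}.
\]
\end{theorem}

If $M=o(P)$, then $\underline B\sim\overline B\sim\kappa MP$, and the two
theorems meet.

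\begin{corollary}[The exact constant]\label{cor:exact}
Let $M\to\infty$ and $M/P\to0$. Then, for $1\le p<\infty$,
\[
 \calV(M,P)\sim\frac{\log_26}{12}\,MP,
 \qquad
 \calE_p(M,P)\sim\Bigl(\frac{12\,H_p}{MP\log_26}\Bigr)^{\alpha/d}.
\]
For $p=\infty$, the ratio of the two sides of the second formula lies between
$1-o(1)$ and $\chi_d^{\alpha/d}+o(1)$. In particular, for $d=\alpha=1$ we
eventually have $4.64\le MP\,\calE_\infty(M,P)\le9.29$.
\end{corollary}

Note that $\chi_d^{1/d}\le2$ and that $\chi_d^{1/d}\to1$ as $d\to\infty$. The
value of $\kappa$ is explained by the next theorem, which involves no generator.

\begin{theorem}[Oscillations and linear regions]\label{thm:regions}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] A network with scalar input and $L$ hidden layers of width
two has crossing number at most $6^{L/2}$. Equality is attained for every
even $L$.
\item[\textup{(ii)}] A network with scalar input and $P$ slots has crossing
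number at most $6^{P/12}$.
\item[\textup{(iii)}] The maximal number of linear regions of a network with at
most $P$ slots, over all input dimensions, is $6^{P/12+o(P)}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Large latent dimension]
The restriction $M=o(P)$ in Corollary~\ref{cor:exact} is necessary, because
$\overline B\le(1-c/2)\kappa\Mt P$ when $\Mt\ge cP$. In every regime
$\overline B\le(2+o(1))\underline B$. For $M=P$ the theorems show that the
largest pseudo-dimension of a fully connected network with $P$ free parameters
lies between $(\kappa/4-o(1))P^2$ and $(\kappa/2+o(1))P^2$.
\end{remark}

\section{Constructive proof of the upper bound}\label{sec:upper}

Apart from loading the latent vector, the network spends almost all of its
slots on iterating one scalar map. Section~\ref{sec:six} gives that map, and
Section~\ref{sec:code} prepares the code to be stored. Section~\ref{sec:memory}
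retrieves a record of the code, and Section~\ref{sec:budgets} assembles the
parts.

\subsection{Six branches from twelve slots}\label{sec:six}

\begin{lemma}[The sixfold map]\label{lem:six}
There is a function $\psi:\R\to\R$, computed with two hidden layers of width
two, and there are affine maps $\phi_0,\dots,\phi_5$ that send $[0,1]$ onto
pairwise disjoint subintervals of $(0,1)$, such that $\psi(\phi_i(y))=y$ for
$y\in[0,1]$.
\end{lemma}

\begin{proof}
Put $u=\varrho(t)$, $v=\varrho(1-t)$, and
\[
 F(t)=\varrho(10-6u-8v)+\varrho(u+4v-2).
\]
The function $F$ is affine between consecutive points of the following table:
\[
\begin{array}{c|cccccccc}
 t&-\frac12&-\frac14&0&\frac23&1&\frac53&2&6\\[2pt]\hline
 F(t)&4&3&4&10/3&4&0&0&4
\end{array}
\]
Six disjoint closed subintervals of $(-\frac12,6)$ are therefore mapped
affinely onto $[3.4,3.9]$. Take $\psi(y)=2F(6.5y-0.5)-6.8$.
\end{proof}

After adjacent affine maps are merged, the iterate $\psi^{\circ j}$ has $2j$
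hidden layers of width two and $12j+1$ slots. It crosses the level $1/2$ at
least $6^j$ times. Each linear region is an interval on which the function is
affine, so there are at least $6^j$ regions. This proves the lower bounds in
Theorem~\ref{thm:regions}(i) and~(iii).

\subsection{Local codes of optimal length}\label{sec:code}

Divide $[0,1]^d$ into $K^d$ equal \emph{cubes}. If $t$ divides $K$, group them
into \emph{tiles} of $t\times\dots\times t$ cubes. Each cube will be divided
further into $N_0^d$ equal \emph{cells}.

\begin{lemma}[Local coding]\label{lem:code}
For every $\gamma>0$ there are $\varepsilon_0>0$ and integers $b_0,N_0\ge1$,
with $b_0\varepsilon_0^\beta\le H_p+\gamma$, that have the following property.
For $K\ge2$ and $t\mid K$, every $f\in\calH$ has an approximation $\hat f$ that
is constant on cells and satisfies
$\|f-\hat f\|_p\le\varepsilon_0K^{-\alpha}$. On each tile, $\hat f$ is described
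by a record of $b_0t^d+O(\log K)$ bits. Up to a factor independent of $f$, the
value on a cell is an integer with $O(\log K)$ bits. A Boolean circuit of size
polynomial in $t\log K$ computes this integer from the record and the index of
the cell.

Consequently $\varepsilon^\beta h_1(\varepsilon)\to H_p$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let $R=1+\sqrt d$.

\step{1}{Show that $\liminf_{\varepsilon\to0}\varepsilon^\beta h_R(\varepsilon)\le H_p$.}
Fix a large integer $n$ and put $J=\lfloor(n/\sqrt d)^\alpha\rfloor$. Let
$g\in\calH(R)$. On each of the $n^d$ subcubes $Q$ of side $1/n$, the range
$g(Q)$ is an interval of length at most $1/J$. For
$c\in\{0,1/J,\dots,(J-1)/J\}$, call $Q$ bad if $g(Q)+c$ contains an integer.
Each $Q$ is bad for at most two values of $c$. Hence some $c$ has at most
$2n^d/J$ bad subcubes.

The function $g^*=\operatorname{dist}(g+c,2\Z)$ belongs to $\calH$. On a
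subcube that is not bad, $g+c$ equals $\pm g^*$ plus an integer. We describe $g$
there by an $\varepsilon$-approximation of $g^*$. The choice of $c$, the bad
subcubes, the signs and the integers cost $O_n(1)$ further bits.

On a bad subcube, multiply $g$ by $n^\alpha$, subtract an integer, and rescale
the domain to obtain a member of $\calH(R)$. By \eqref{eq:classical}, uniform
accuracy $\varepsilon$ on this subcube costs
$Cn^{-d}\varepsilon^{-\beta}+O_n(1)$ bits, where $C$ does not depend on $n$.
Altogether,
\[
 h_R\bigl((1+2/J)\varepsilon\bigr)
 \le h_1(\varepsilon)+(2C/J)\varepsilon^{-\beta}+O_n(1).
\]
Let $\varepsilon\to0$ and then $n\to\infty$.

\step{2}{Use one dictionary on every cube.}
By Step~1, there are a small $\varepsilon_0$ and an $\varepsilon_0$-net
$\mathcal D$ for $\calH(R)$ such that $b_0=\lceil\log_2|\mathcal D|\rceil+2$
satisfies $b_0\varepsilon_0^\beta<H_p+\gamma$. After an arbitrarily small
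increase of $\varepsilon_0$, we may assume that the members of $\mathcal D$
have rational values and are constant on the cells of a common grid of side
$1/N_0$. For $p<\infty$ this follows by density. For $p=\infty$, sample each
centre at one point of each cell and use the equicontinuity of $\calH(R)$.

For a cube $Q$ with lower corner $x_Q$, let $a_Q=\lfloor K^\alpha f(x_Q)\rfloor$.
The function $y\mapsto K^\alpha f(x_Q+y/K)-a_Q$ lies in $\calH(R)$. Choose
$D_Q\in\mathcal D$ within $\varepsilon_0$ of it, and set
$\hat f(x_Q+y/K)=K^{-\alpha}(a_Q+D_Q(y))$. The error bound follows by scaling.

List the cubes of a tile so that consecutive ones share a face. Consecutive
integers $a_Q$ then differ by at most one. The record consists of the first
$a_Q$, two bits for each increment, and the names of the $D_Q$. Decoding
requires only index arithmetic, additions and a lookup in a fixed table.

Taking $t=K$ gives $h_1(\varepsilon_0K^{-\alpha})\le b_0K^d+O(\log K)$. By
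monotonicity, $\limsup\varepsilon^\beta h_1(\varepsilon)\le H_p+\gamma$, and
$\gamma$ is arbitrary.
\end{proof}

\subsection{Retrieval through a single channel}\label{sec:memory}

A \emph{module} is a part of a network, possibly with several outputs. Call it
\emph{small} if it has $(\log P)^{O(1)}$ slots, none of which depends on the
latent vector. Small modules can be composed and run in parallel, and they can
carry $(\log P)^{O(1)}$ additional channels. They perform the following standard
operations exactly.
\begin{itemize}
\item They evaluate Boolean circuits of size $(\log P)^{O(1)}$, by means of the
gates $1-a$ and $\varrho(a+b-1)$.
\item They multiply a number $y\in[-Y,Y]$ by a bit $b$, since
$by=\varrho(y+2Yb-Y)-Yb$. Hence they multiply a bounded number by $\sigma^r$,
where $\sigma$ is fixed and $r\le P^{O(1)}$ is given in binary.
\item They compute the binary digits of $\lfloor y\rfloor$ whenever
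$0\le y\le P^{O(1)}$ and $y$ has distance at least $\delta$ from $\Z$. One
compares $y$ with a power of two $c$ using
$[\varrho(y-c+\delta)-\varrho(y-c)]/\delta$, subtracts $c$ times the result,
and repeats. The size does not depend on $\delta$.
\end{itemize}

A chain of width two has no spare channel for the input. The next lemma
therefore sends the necessary information, called a \emph{tag}, inside the
number that is being decoded.

\begin{lemma}[Latent memory]\label{lem:memory}
Fix integers $e\ge0$ and $C\ge3$. Let $M\le P$, $n,A\le P^C$, and
$\log^2P\le b\le\log^CP$. There is a module whose slots are constants or
coordinates of $\xi\in\R^M$ and which has the following property. For every list
of $n$ records of $b$ bits there is a $\xi$ such that, given an index
$0\le i<n$ and a tag $0\le a<A$ in binary, the module returns the $i$th record
and $a$ in binary. On every input it also transmits $e$ nonnegative real
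numbers unchanged. As $P\to\infty$, its number of slots is at most
\[
 (1+o(1))\frac{\chi_e\,nb}{\kappa M}+M+o(P).
\]
\end{lemma}

\begin{proof}
For a word $w=w_1\cdots w_\ell$ over $\{0,\dots,5\}$, write
$\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_\ell}$. Let $\sigma_0$ be the slope of
$\phi_0$, and let $y_0\in(0,1)$ be its fixed point.

\step{1}{Encode the records.}
Call a word balanced if its six digits occur equally often. For $\ell$
divisible by six, there are at least $6^\ell/(\ell+1)^5$ balanced words of length
$\ell$. Choose $\ell=b/\log_26+O(\log b)$ so that there are at least $2^b$.
Represent a record by the balanced word that has this record as its
lexicographic rank. The rank is a sum of at most $5\ell$ multinomial
coefficients, so a small module computes it from the word.

Put $\eta=(1-y_0)/A$, and choose $g=O(\log P)$ with $|\sigma_0|^g\le\eta/4$.
A \emph{field} consists of $g$ zeros followed by a balanced word of length
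$\ell$. All the maps $\phi_W$ with $W$ a field have the same slope $\sigma$.
Let $R=\lceil n/M\rceil$. Adding dummy records if necessary, arrange the fields
as $W_{j,r}$ with $0\le j<M$ and $0\le r<R$. Define
\[
 z_{j,r}=\phi_{W_{j,r}}\circ\dots\circ\phi_{W_{j,R-1}}(y_0),
 \qquad \xi_j=z_{j,0}.
\]
These numbers lie in $[0,1]$, and $|z_{j,r}-y_0|\le\eta/4$.

\step{2}{Load one latent coordinate.}
A small module converts $i$ into $(j,r)$ and writes $j=j_1N+j_2$, where
$N=\lceil\sqrt M\rceil$ and $0\le j_1,j_2<N$. For a fixed integer $k$, the
Hamming distance $D(j_1,k)$ between the binary expansions is affine in the bits
of $j_1$. One layer computes $s_k=\varrho(1-D(j_1,k))$ for $k<N$. The next
computes
\[
 \varrho\Bigl(\sum_{k<N}\xi_{kN+k'}s_k-D(j_2,k')\Bigr),\qquad k'<N,
\]
with $\xi_j=0$ for $j\ge M$. The sum of these units is $\xi_j$. Including all
carried channels, this step uses $M+\sqrt M(\log P)^{O(1)}=M+o(P)$ slots.

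\step{3}{Move the requested field to the front.}
A small module computes
\[
 y=y_0+\sigma_0^{(R-r)(g+\ell)}\bigl(\xi_j+\sigma^ra\eta-y_0\bigr).
\]
Since all fields have slope $\sigma$, this number equals
\[
 \phi_0^{\circ(R-r)(g+\ell)}\circ\phi_{W_{j,0}}\circ\dots\circ
 \phi_{W_{j,r-1}}(z_{j,r}+a\eta).
\]
Here $z_{j,r}+a\eta\in[0,1]$, and the composition has $R(g+\ell)$ factors
$\phi_i$ whatever the value of $r$. Therefore
\[
 \psi^{\circ R(g+\ell)}(y)=z_{j,r}+a\eta.
\]
With the $e$ transmitted channels, the iteration takes $2R(g+\ell)$ layers of
width $e+2$. Apart from its two interfaces, it costs $12\chi_eR(g+\ell)$ slots.
Since $g=o(\ell)$, this is
$(1+o(1))\chi_enb/(\kappa M)+(\log P)^{O(1)}$.

\step{4}{Separate the tag from the record.}
The number $(z_{j,r}+a\eta-y_0)/\eta$ is within $1/4$ of $a$. A small module
therefore recovers $a$ and then $z_{j,r}$. It applies $\psi$ another $g+\ell$
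times and notes which of the six separated intervals $\phi_i([0,1])$ contains
each iterate. This yields $W_{j,r}$ and hence the record.
\end{proof}

\subsection{Fitting the construction to the budgets}\label{sec:budgets}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $0<\gamma<1$. For large $P$, Lemma~\ref{lem:memory} stores
$(1-\gamma+o(1))\underline B/\chi_e$ bits in $(1-o(1))M_*$ coordinates with at
most
\[
 (1-\gamma)(P-M_*)+M_*+o(P)\le(1-\gamma/3)P
\]
slots. Thus $o(P)$ further slots are always available. Unused latent
coordinates are ignored by the generator. In each of the following steps we
let $\gamma\to0$ at the end.

\step{1}{Bound the pseudo-dimension.}
Take $e=0$ and $m=\lfloor(1-\gamma)\underline B\rfloor$ equally spaced inputs on
a line. Store an arbitrary labeling in records of $\lceil\log^2P\rceil$ bits.
Use the position of the input within its record as the tag, and output the
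corresponding bit. The inputs are shattered at threshold $1/2$.

\step{2}{Approximate in $L^p$ for finite $p$.}
Apply Lemma~\ref{lem:code} with $t=\lceil\log^4P\rceil$. Let $K$ be the largest
multiple of $t$ with $b_0K^d\le(1-\gamma)\underline B$. Since $t=o(K)$, the
records contain $(1-\gamma+o(1))\underline B$ bits in total. Store them with
$e=0$.

Given $x$, compute the indices of its cell and its tile. Retrieve the record of
the tile, with the cell index as the tag. Evaluate $\hat f(x)$ and clip the
result to $[-1,1]$, which does not increase the error. This succeeds except
within $\delta$ of a cell boundary, where the error is at most $2$. As $\delta$
may be arbitrarily small, the $L^p$ error is at most
\begin{equation}\label{eq:error}
 (1+o(1))\varepsilon_0K^{-\alpha}
 \le(1+o(1))\Bigl(\frac{H_p+\gamma}{(1-\gamma)\underline B}\Bigr)^{\alpha/d}.
\end{equation}

\step{3}{Approximate uniformly.}
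Choose $K$ as in Step~2 with $\underline B/\chi_d$ in place of $\underline B$.
Reserve $M_0=\lceil M_*/\log P\rceil=o(M_*)$ coordinates. Store the tile records
in the other $M_*-M_0$ coordinates, with $e=d$, so that $x$ itself is
transmitted.

Call a cell a \emph{rim cell} if it touches the boundary of its tile. There are
$O(K^d/t)$ rim cells. Store the value of $\hat f$ on each of them in a second
memory, as a record of $\lceil\log^2P\rceil$ bits indexed by the tile, the face
and the position in that face. This memory uses the $M_0$ reserved coordinates.
One lookup, with a bounded number of transmitted channels, costs
\[
 O\Bigl(\frac{K^d\log^2P}{tM_0}\Bigr)+M_0+o(P)=o(P)
\]
slots.

For a sufficiently small $\delta>0$, consider the points
\[
 x^{(i)}=(1-(6d+3)\delta)x+3i\delta(1,\dots,1)\in[0,1]^d,\qquad 0\le i\le2d.
\]
In each coordinate, at most one of them is within $\delta$ of a cell boundary.
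So the cell index is computed correctly for at least $d+1$ values of $i$.

The network first makes a single lookup in the main memory, using the tile
index computed from $x$. From the result it decodes a candidate value for each
$x^{(i)}$ and clips it to $[-1,1]$. It then makes $2d+1$ successive lookups in
the second memory, transmitting $x$ and the candidates. Whenever $x^{(i)}$ lies
in a rim cell, it replaces the $i$th candidate by the stored value, also
clipped.

Suppose that the cell of $x^{(i)}$ was computed correctly. If it is a rim cell,
the final candidate is the clipped value of $\hat f(x^{(i)})$. Otherwise $x$
lies in the same tile, at a distance of at least half a cell from its boundary.
The main lookup was then correct, and the same conclusion holds. Hence at least
$d+1$ candidates are within $\varepsilon_0K^{-\alpha}+O(\delta^\alpha)$ of
$f(x)$. So is their median, which a fixed sorting network computes. This gives
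\eqref{eq:error} with $\underline B/\chi_d$ in place of $\underline B$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

Sections~\ref{sec:cups} and~\ref{sec:two} treat networks of width two.
Section~\ref{sec:widths} shows that other widths cannot do better.
Section~\ref{sec:capacity} passes from a fixed parameter vector to an affine
family, and Section~\ref{sec:completion} compares the resulting count with the
entropy of $\calH$. Throughout,
\[
 \lambda=\sqrt6=2.44948\ldots,\qquad q=2^\kappa=6^{1/12}.
\]

\subsection{The image of a convex path under one layer}\label{sec:cups}

For a piecewise affine $G:\R^2\to\R$ and a polygonal path $\Gamma$, let
$\mu_G(\Gamma)$ be the total variation of $\one_{\{G>0\}}$ along $\Gamma$. We
call it the \emph{count} of $\Gamma$. It is additive under concatenation and
does not depend on the orientation.

Counts are witnessed by finitely many points. After $G$ is lowered by a small
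constant, it is nonzero at these points and has the same indicators there.
Sufficiently small perturbations of the path and of the network computing $G$
then decrease none of the counts. We use this to put paths in general position.

A \emph{cup} is a path consisting of a ray $e_1$, a segment $e_2$ and a ray
$e_3$, whose velocities satisfy $d_2=c_1d_1+c_3d_3$ with $c_1,c_3\ge0$. Its
vertices are denoted by $p_1$ and $p_2$. Affine images and reversals of cups are
cups. An affine function changes its direction of monotonicity at most once
along a cup. The image of a line under $\varrho$ is either a cup or a path with
at most two nonstationary straight pieces.

A cup is \emph{generic} if $d_1,d_3$ are independent, $c_1,c_3>0$, no edge is
parallel to an axis, no vertex lies on an axis, and the path avoids the origin.
Generic cups are dense. We write $(u,v)$ for the coordinates and name the open
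quadrants by their signs.

\begin{lemma}[Three types of cups]\label{lem:types}
Every generic cup $\Gamma$ is of one of the following types.
\begin{itemize}
\item \emph{Short:} apart from stationary parts, $\varrho\circ\Gamma$ is a
concatenation of at most five segments or rays.
\item \emph{Paired:} two edges cross both axes, the third crosses neither, and
the image of the third is a straight prolongation of the image of one of its
neighbours.
\item \emph{Hooked:} up to reversal and exchange of the coordinates, both ends
of $\Gamma$ lie in $(+,-)$, while $p_1\in(-,+)$ and $p_2\in(+,+)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu\le4$ be the number of axis crossings. These and the vertices cut
$\Gamma$ into $\nu+3$ pieces, on each of which $\varrho$ is affine. A piece in
$(-,-)$ has a stationary image, and we call it dead. If one coordinate is
negative at a vertex and the other is monotone across it, then the two adjacent
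pieces are dead or their images merge into one segment or ray.

A coordinate with exactly one zero is monotone. A coordinate with two zeros is
either a \emph{peak}, negative at both ends, or a \emph{valley}, positive at
both ends. If $\nu\le2$, the cup is short. If $\nu=3$, we may assume that $v$ is
monotone. If $u$ is a peak, an end piece is dead. If $u$ is a valley, a piece is
saved at its minimum. In both cases the cup is short.

Let $\nu=4$. If there are two peaks, both end pieces are dead. If there are two
valleys with minima at the same vertex, the two adjacent pieces are dead. If the
minima are at different vertices, then two pieces are dead or there are two
mergers. All these cups are short.

In the remaining case we may assume that $v$ is a peak and that $u$ is a valley
with its minimum at $p_1$. Both ends lie in $(+,-)$. If a vertex lies in
$(-,-)$, two pieces are dead. Otherwise $p_1\in(-,+)$, and there are three
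possibilities for $p_2$. If $p_2\in(+,+)$, the cup is hooked. If $p_2\in(+,-)$,
it is paired, because $u$ is monotone across $p_2$. If $p_2\in(-,+)$, it is
paired, because $v$ is monotone across one of the vertices.
\end{proof}

In a hooked cup, the ray that crosses both axes is called the \emph{heavy edge}.
The other two edges cross one axis each. Exactly one vertex lies in $(+,+)$,
namely the one that is not on the heavy edge. A hooked cup is \emph{cornered} if
its heavy edge passes through $(-,-)$. Otherwise the heavy edge passes through
$(+,+)$. The cup is then \emph{outer} if the line containing the heavy edge
separates the origin from the rest of the cup, and \emph{inner} if it does not.

\begin{lemma}[Edge counts]\label{lem:edges}
Suppose that, in some unit, the counts of $G$ are at most $1$ on lines and at
most $\lambda$ on cups. Let $x,y,z$ be the counts of $G\circ\varrho$ on the three
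edges of a generic cup, in the same unit. An edge that crosses zero, one or two
axes has count at most $1$, $2$ or $\lambda$, respectively. Moreover:
\begin{enumerate}
\item[\textup{(a)}] For a short cup, either $x+y+z\le\lambda+2$, or $x,y,z\le2$
and $x+y+z\le5$.
\item[\textup{(b)}] For a paired cup, the edge that crosses no axis and one of
its neighbours have total count at most $\lambda$. Hence $x+y+z\le2\lambda$.
\item[\textup{(c)}] For a cornered cup, $x,y,z\le2$.
\item[\textup{(d)}] For an inner cup with heavy edge $e_1$, we have
$y+z/2\le\lambda$ and $z+y/2\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The image of an edge either has at most two nonstationary pieces or lies on a
cup. In the second case it stays on that cup when its end pieces are prolonged.
This proves the first assertion, (b) and (c). For (a), suppose that the image of
some edge has three nonstationary pieces. The three segments containing them
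contribute at most $\lambda$, and the others at most $2$. If there is no such
edge, the second alternative holds.

For (d), use the normalization of Lemma~\ref{lem:types}. The heavy edge runs up
and to the left, with the origin on its left. Since the cup is inner, it turns
left at both vertices. The edge $e_2$ meets the $v$-axis below the point where
$e_1$ does, so both $d_2$ and $d_3$ point down and to the right. The image of
$e_2e_3$ thus consists of four pieces whose directions
\[
 (0,-1),\quad d_2,\quad d_3,\quad(1,0)
\]
rotate counterclockwise through a right angle. Any three of these pieces lie on
the three edges of a cup: if the omitted piece is an interior one, prolong its
neighbours until they meet. Their counts $m_1,\dots,m_4$ satisfy $y=m_1+m_2$ and
$z=m_3+m_4$. Hence
\[
 2y+z=(m_1+m_2+m_3)+(m_1+m_2+m_4)\le2\lambda.
\]
The other inequality is symmetric.
\end{proof}

\subsection{The sharp bound for width two}\label{sec:two}

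Let $\calG_0$ be the set of affine functions on $\R^2$. Let $\calG_k$ consist of
the functions $G'\circ\varrho\circ\calL$ with $G'\in\calG_{k-1}$ and
$\calL:\R^2\to\R^2$ affine. The edgewise bound for a hooked cup is
$\lambda+2+2$, which is larger than $\lambda^2=6$. We close this gap by
examining two layers at once and adding one inequality to the induction.

\begin{proposition}[Counts at depth $k$]\label{prop:two}
Put $\tau=17/40$. For every $k\ge0$ the following statements hold.
\begin{enumerate}
\item[\textup{(A)}] If $G\in\calG_k$, every line has count at most $\lambda^k$.
\item[\textup{(B)}] If $G\in\calG_k$, every cup has count at most
$\lambda^{k+1}$.
\item[\textup{(C)}] If $k\ge1$ and $G'\in\calG_{k-1}$, the counts $x,y,z$ of
$G'\circ\varrho$ on the edges of a generic hooked cup with heavy edge $e_1$
satisfy $x+y+\tau z\le2\lambda^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
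For $k=0$, a line has count at most $1$ and a cup has count at most $2$. Let
$k\ge1$, and assume the statements for all smaller values.

\step{1}{Reduce to outer cups.}
Measure counts in units of $\lambda^{k-1}$. Statement (A) follows from the
description of the image of a line and from $2\le\lambda$. For (B), replace the
cup by its image under $\calL$ and perturb it to be generic. We must show that
$x+y+z\le6$, and that $x+y+\tau z\le2\lambda$ in the hooked case.

By Lemma~\ref{lem:edges}, the total is at most $5$, $2\lambda$, $6$ and
$7\lambda/3$ for short, paired, cornered and inner cups, respectively. None of
these exceeds $6$. Statement (C) holds for cornered cups because
$4+2\tau<2\lambda$, and for inner cups because $\tau<1/2$. If $k=1$, every edge
has count at most $2$, so the estimates for cornered cups also cover outer cups.

\step{2}{Describe the image of an outer cup.}
Let $k\ge2$, and let $\Gamma$ be outer and normalized as in
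Lemma~\ref{lem:types}. Its heavy edge meets the axes at $(a,0)$ and $(0,b)$ with
$a,b>0$. The function $\omega(u,v)=u/a+v/b-1$ vanishes on $e_1$ and is positive
on the rest of $\Gamma$. Consider five pieces:
\begin{itemize}
\item the rays $U=\{(u,0):u\ge a\}$ and $V=\{(0,v):v\ge b\}$;
\item the parts $I$, $S$ and $T$ of $e_1$, $e_2$ and $e_3$, respectively, that
lie in the closed positive quadrant.
\end{itemize}
We use the same letters for their counts under $G'$, and from now on we measure
counts in units of $\lambda^{k-2}$. Since $\omega\ge0$ on $\Gamma$, the map
$\varrho$ sends the rest of $e_2$ into $V$ and the rest of $e_3$ into $U$. Thus
\[
 x\le U+I+V,\qquad y\le V+S,\qquad z\le T+U.
\]
With $Q=(1+\tau)U+I+2V$, it suffices to prove that
\begin{equation}\label{eq:goals}
 X:=2U+2V+I+S+T\le6\lambda=14.696\ldots,
 \qquad Y:=Q+S+\tau T\le12.
\end{equation}

Write $G'=G''\circ\varrho\circ\calL'$ with $G''\in\calG_{k-2}$. Let $\Gamma_1$
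be the image under $\calL'$ of the cup $(U,I,V)$, and let $\Gamma_2$ be the image
of $\Gamma$. After a perturbation, $\calL'$ is invertible and both cups are
generic. Lemma~\ref{lem:edges} applies to them with the function $G''$. The edge
counts of $\Gamma_1$ are $U,I,V$, and those of $\Gamma_2$ are at least $I,S,T$.
We refer to the edges of both cups by the names of their preimages. By
induction,
\[
 U,I,V,S,T\le\lambda,\qquad U+I+V\le6.
\]

\step{3}{Use the type of $\Gamma_1$.}
Suppose that $\Gamma_1$ is short or paired. If $U+I+V\le2\lambda$, then
$X\le6\lambda$ and $Y\le(4+2\tau)\lambda<11.9$. Otherwise $U,V\le2$ and
$U+I+V\le5$. Then $X\le9+2\lambda<13.9$ and
$Y\le7+2\tau+(1+\tau)\lambda<11.4$.

We may therefore assume that $\Gamma_1$ is hooked. Then $\calL'(I)$ crosses an
axis and meets $(+,+)$, and
\begin{equation}\label{eq:Q1}
 U+V\le\lambda+2,\qquad Q\le6+\tau U+V\le6+2\tau+\lambda<9.3.
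\end{equation}
Call $\Gamma_1$ \emph{critical} if it is outer and its heavy edge is $V$. We
claim that
\begin{equation}\label{eq:Q2}
 Q<9.05\quad\text{unless $\Gamma_1$ is critical}.
\end{equation}
If $U$ is heavy or $\Gamma_1$ is cornered, then $V\le2$, so
$Q\le8+\tau\lambda<9.05$. If $V$ is heavy and $\Gamma_1$ is inner, then
Lemma~\ref{lem:edges}(d) gives
\[
 Q\le\tfrac43(U+I/2)+\tfrac13(I+U/2)+2V\le11\lambda/3<9.
\]

\step{4}{Use the type of $\Gamma_2$.}
\emph{Case 1: $\Gamma_2$ is short.} Here $I+S+T\le5$, so $X\le2\lambda+9<13.9$.
Lemma~\ref{lem:edges}(a) gives
$S+\tau(I+T)\le\max\{\lambda+2\tau,\,2+3\tau\}<3.3$. Also
\begin{align*}
 Q-\tau I&=(1-\tau)(U+I+V)+2\tau(U+V)+(1-\tau)V\\
 &\le(1-\tau)(6+\lambda)+2\tau(\lambda+2)<8.65.
\end{align*}
Adding these two estimates gives $Y<11.95$.

\smallskip
\emph{Case 2: $\Gamma_2$ is paired.} Again $I+S+T\le5$ and $X<13.9$. The edge
that crosses no axis is not $e_1$, since $I\subset e_1$. If it is $e_2$, then
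$S\le1$. If it is $e_3$, then $S+T\le\lambda$. In both cases
$S+\tau T\le\lambda$, and \eqref{eq:Q1} gives $Y<11.75$.

\smallskip
\emph{Case 3: $\Gamma_2$ is hooked with heavy edge $e_1$.} Now $S,T\le2$, so
$X\le6+(\lambda+2)+4<14.5$. If $\Gamma_1$ is not critical, then \eqref{eq:Q2}
gives $Y<9.05+2+2\tau=11.9$.

Suppose that $\Gamma_1$ is critical, and let $o=(\calL')^{-1}(0)$. The line
$u=0$, which contains $V$, separates $o$ from $U$. Hence $u(o)<0$. One
coordinate of $\calL'$ vanishes at an interior point of $I$, where $u>0$ and
$\omega=0$. Since $V$ is heavy, this coordinate also vanishes at an interior
point of $V$, where $u=0$ and $\omega>0$. The point $o$ lies on the line through
these two points, and $u(o)<0$ forces $\omega(o)>0$. Thus $o$ is on the same side
of the line containing $e_1$ as the rest of $\Gamma$. Moreover $\Gamma_2$ is not
cornered, because $\calL'(I)$ meets $(+,+)$. So $\Gamma_2$ is inner.
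Lemma~\ref{lem:edges}(d) gives $S+\tau T\le\lambda$, and $Y<11.75$.

\smallskip
\emph{Case 4: $\Gamma_2$ is hooked with heavy edge $e_3$.} Here
$\calL'(p_1)\in(+,+)$. Exactly one of the vertices $(a,0)$ and $(0,b)$ of the cup
$(U,I,V)$ is mapped into $(+,+)$. Since $(0,b)$ lies between $p_1$ and $(a,0)$,
convexity shows that it is $(0,b)$. Hence the heavy edge of $\Gamma_1$ is $U$.
Together with (C) at depth $k-1$, applied to the reversal of $\Gamma_2$, this
gives
\[
 V\le2,\qquad S\le2,\qquad S+T\le2\lambda-\tau I.
\]
Therefore
\begin{align*}
 X&\le2\lambda+(1-\tau)(U+I+V)+(1+\tau)(U+V)\\
  &\le2\lambda+6(1-\tau)+(1+\tau)(\lambda+2)=14.689\ldots<6\lambda.
\end{align*}
Writing $S+\tau T=(1-\tau)S+\tau(S+T)$, we also obtain
\begin{align*}
 Y&\le(1-\tau^2)(U+I+V)+(\tau+\tau^2)U+(1+\tau^2)V+2(1-\tau)+2\tau\lambda\\
  &\le10+\tau(3\lambda-2)-\tau^2(4-\lambda)=11.993\ldots<12.
\end{align*}
This proves \eqref{eq:goals} in all cases.
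\end{proof}

The first affine layer of a network with scalar input traces a line or a point.
Statement (A) therefore completes the proof of Theorem~\ref{thm:regions}(i).

\subsection{Arbitrary widths}\label{sec:widths}

\begin{proof}[Proof of Theorem~\ref{thm:regions}(ii)]
Raising a level slightly does not decrease the number of crossings. So
$\cross(g)$ is the maximum of $|g^{-1}(c)|$ over the levels $c$ outside any
finite set that contains the values at breakpoints and on constant pieces. It
follows that $\cross(g\circ g')\le\cross(g)\cross(g')$. A hidden layer of width
one splits the network as $g\circ\varrho\circ g'$, and the slots of the two parts
add up. Affine functions and $\varrho$ have crossing number at most one. We may
therefore assume that all hidden widths are at least two.

If $L=1$, then $P=3n_1+1$. For $n_1=2$ we use part (i), and for $n_1\ge3$ we
use $n_1+1\le q^{3n_1+1}$.

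Let $L\ge2$. Consider an interval on which the state at some layer is affine.
Suppose that $j\ge0$ layers of width two follow, and then a layer of width
$n\ge3$. By part (i), a unit in the $i$th of these layers switches at most
$\lambda^{i-1}$ times. The interval is thus cut into at most
\[
 1+2\sum_{i=0}^{j-1}\lambda^i+n\lambda^j\le(n+1.4)\lambda^j
\]
affine pieces, since $1\le2/(\lambda-1)<1.4$. A final run of $j$ layers of width
two produces at most $\lambda^j$ crossings on each piece. Consequently the
crossing number is at most a product with a factor $\lambda$ for each layer of
width two and a factor $n+1.4$ for each layer of width $n\ge3$.

Each factor is at most $q^{4n-2}$, because $q^6=\lambda$, $q^{10}>4.45$ and
$q^4>1.8$. Finally, $nn'\ge(2n-2)+(2n'-2)$ for $n,n'\ge2$, so
\[
 P=1+n_1+n_L+\sum_{\ell=1}^Ln_\ell+\sum_{\ell=2}^Ln_{\ell-1}n_\ell
 \ge\sum_{\ell=1}^L(4n_\ell-2).\qedhere
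\]
\end{proof}

A \emph{stack} $\calS$ is a sequence of ReLU layers of widths $n_1,\dots,n_k$,
with an input of any dimension $n_0$ and no output layer. Let
$s=\sum_\ell n_\ell(n_{\ell-1}+1)$ be its number of slots. Let $\rho(\calS)$ be
the largest number of patterns that it realizes with one parameter vector.

\begin{lemma}[Stacks of bounded width]\label{lem:bounded}
If $n_1,\dots,n_k\le w$, then $\rho(\calS)\le(s+1)^3\,2^{0.4w}q^s$.
\end{lemma}

\begin{proof}
If $n_0=1$, each unit switches at most $q^s$ times along the input line, by
Theorem~\ref{thm:regions}(ii). Hence there are at most $(s+1)q^s$ patterns.

Let $n_0\ge2$. Classify the patterns by the largest $j\in\{0,\dots,k\}$ such
that each of the first $j$ layers has at least two active units. These layers
have width at least two. Let $s_j$ be their number of slots, and put
$b(n)=\log_2(2^n-n-1)$. Then $b(2)=0$, $b(3)=2$ and $b(n)\le n$. By separating
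the cases $\min\{n,n'\}=2$, $\min\{n,n'\}=3$ and $\min\{n,n'\}\ge4$, one checks
that
\[
 5b(n)+5b(n')\le2nn'+n+n'\qquad(n,n'\ge2).
\]
Sum this over the pairs $(n_{\ell-1},n_\ell)$ with $\ell\le j$. Since
$n_0-5b(n_0)\le2$, we get
\[
 10\sum_{\ell=1}^jb(n_\ell)\le2s_j+(5b(n_j)-n_j)+(n_0-5b(n_0))
 \le2s_j+4w+2
\]
when $j\ge1$. As $\kappa>1/5$, the first $j$ layers have at most
$2^{0.4w+0.2}q^{s_j}$ patterns of the required kind.

If $j<k$, layer $j+1$ has at most one active unit, which leaves at most $s+1$
choices. Given the choice, its output lies on a fixed line. The remaining layers
then have at most $(s+1)q^{s-s_j}$ patterns, by the scalar case. Sum over $j$
and use $2^{0.2}(k+1)\le s+1$.
\end{proof}

In a latent model the weights vary as well. Let $J_r(\calS)$ be the number of
$r$-tuples of patterns that occur at $r$ arbitrary inputs for \emph{some common}
parameter vector. The next lemma shows that the choice of this vector has a cost
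independent of $r$.

\begin{lemma}[Patterns at several inputs]\label{lem:joint}
For every $\epsilon>0$ there is a constant $C$ such that every stack with $s$
slots satisfies
\[
 \log_2\rho(\calS)\le(\kappa+2\epsilon)s+C,\qquad
 \log_2J_r(\calS)\le(\kappa+2\epsilon)rs+C(r+s).
\]
If the stack is a single layer, then $\log_2J_r(\calS)\le\epsilon rs+C(r+s)$.
\end{lemma}

\begin{proof}
We partition the units into \emph{blocks} of bounded size. A block is a subset
of one layer or a union of consecutive layers, and is regarded as a stack with
unrestricted input. Choose an integer $g\ge1$ with $\log_2(g+1)\le\epsilon g$.
Choose $c>0$ with $3\log_2(s+1)\le\epsilon s+c$ for all $s\ge0$, and put
$w=\lceil(c+g)/\epsilon\rceil$.

\step{1}{Partition a single layer.}
Suppose that the layer has $n$ units, $n'$ inputs and $s'$ slots. Split it into
blocks of $g$ units and a remainder. A block of $g$ units has at most
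$\sum_{i\le n'}\binom gi\le(g+1)^{n'}$ patterns, by the usual count for
halfspaces. Hence
\begin{equation}\label{eq:layer}
 \sum_{\text{blocks }\mathcal B}\log_2\rho(\mathcal B)
 \le(n/g)\,n'\log_2(g+1)+g\le\epsilon s'+g.
\end{equation}

\step{2}{Partition a general stack.}
Call a layer wide if it has more than $w$ units, and split the wide layers as in
Step~1. Cut each maximal run of the other layers into blocks of
$\lceil(w+c)/\epsilon\rceil$ layers and at most one shorter remainder. By
Lemma~\ref{lem:bounded}, such a block with $s'$ slots satisfies
\[
 \log_2\rho(\mathcal B)\le(\kappa+\epsilon)s'+c+0.4w.
\]
For a full block, the excess $c+0.4w$ is at most $\epsilon s'$. Charge the excess
of a remainder to the wide layer that follows its run. That layer has $s''>2w$
slots. By \eqref{eq:layer}, its total charge is at most
\[
 \epsilon s''+g+c+0.4w\le(0.2+2\epsilon)s''\le(\kappa+2\epsilon)s''.
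\]
At most one remainder is not followed by a wide layer. Therefore
\begin{equation}\label{eq:blocks}
 \sum_{\mathcal B}\log_2\rho(\mathcal B)\le(\kappa+2\epsilon)s+c+0.4w.
\end{equation}
Since $\rho(\calS)\le\prod_{\mathcal B}\rho(\mathcal B)$, the first bound
follows.

\step{3}{Let the parameters vary.}
Every block has at most $C'$ units, where $C'$ depends only on $\epsilon$. For
given parameters, the set of patterns of $\mathcal B$ is one of at most
$2^{2^{C'}}$ sets, and it has at most $\rho(\mathcal B)$ elements. All $r$ inputs
draw their patterns from this one set. Thus
$J_r(\mathcal B)\le2^{2^{C'}}\rho(\mathcal B)^r$. Multiply over the blocks, of
which there are at most $s$, and apply \eqref{eq:blocks} or \eqref{eq:layer}.
\end{proof}

The first bound of Lemma~\ref{lem:joint} completes the proof of
Theorem~\ref{thm:regions}(iii).

\subsection{Capacity under affine parameter tying}\label{sec:capacity}

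We use one theorem from real algebraic geometry \citep[Theorem~2]{milnor}: a
subset of $\R^r$ defined by polynomial equations of degree at most $D\ge1$ has
at most $D(2D-1)^{r-1}$ connected components.

\begin{lemma}[Reduction to $r$ inputs]\label{lem:reduction}
Let $\calS$ be a stack with $N$ units. Suppose that its parameters and $m$ inputs
are polynomials of degree at most $\Delta\ge1$ in a variable $\eta\in\R^r$. As
$\eta$ varies, the number of $m$-tuples of patterns at these inputs is at most
\[
 (mN+1)^r\,\bigl(2\Delta(N+1)\bigr)^r\,J_r(\calS).
\]
\end{lemma}

\begin{proof}
Choose a witness $\eta$ for each tuple $\sigma$ that occurs. If the stack has $k$
layers, lower the biases in layer $\ell$ by $t^{k+1-\ell}$. At each witness, a
preactivation in layer $\ell$ changes by $-t^{k+1-\ell}+O(t^{k+2-\ell})$. For
small $t>0$, all these preactivations become nonzero and keep their activity. We
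work with the modified biases.

Let $j$ range over the $mN$ pairs of an input and a unit. Replace each ReLU by
the identity or by zero, as prescribed by $\sigma$. The $j$th preactivation
becomes a polynomial of degree at most $\Delta(N+1)$. Let $F_j^\sigma$ be this
polynomial if the unit is active in $\sigma$, and its negative otherwise. It
depends only on the pattern of the input named in $j$. By induction over the
layers, every $\eta$ at which all $F_j^\sigma$ are positive realizes $\sigma$.

Choose numbers $\delta_j>0$ that are smaller than the value of $F_j^\sigma$ at
the witness of $\sigma$, for every $\sigma$. Polynomial images of $\R^r$ in
$\R^{r+1}$ have measure zero. We may therefore also require that, for every
$\sigma$, no $r+1$ of the equations $F_j^\sigma=\delta_j$ have a common solution.
The sets
\[
 K_\sigma=\{\eta:F_j^\sigma(\eta)\ge\delta_j\text{ for all }j\}
\]
are closed, nonempty and pairwise disjoint.

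Take a point of $K_\sigma$ at which the set $E$ of indices with equality is as
large as possible. Then $|E|\le r$. Put
$Z=\{\eta:F_j^\sigma(\eta)=\delta_j\text{ for }j\in E\}$. By maximality, all other
inequalities are strict on $K_\sigma\cap Z$. This set is thus open and closed in
$Z$, so it contains a connected component of $Z$. That component determines
$\sigma$.

There are at most $(mN+1)^r$ choices of $E$. Given $E$, the set $Z$ is determined
by the patterns of at most $r$ inputs, for which there are at most $J_r(\calS)$
choices. Milnor's theorem bounds the number of components of $Z$.
\end{proof}

\begin{proposition}[Capacity of an affine family]\label{prop:capacity}
Fix $C_0$, and let $\min\{M,P\}\to\infty$. For every admissible pair and every
choice of $m\le P^{C_0}$ points $(x_i,t_i)\in\R^d\times\R$, the number of vectors
\[
 \bigl(\one_{\{\Phi_{\calA(\xi)}(x_i+\zeta)>t_i\}}\bigr)_{i\le m},
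 \qquad\xi\in\R^M,\ \zeta\in\R^d,
\]
is at most $2^{(1+o(1))\overline B}$. The bound is uniform in the pair and the
points.
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1$. Group the hidden layers greedily into $O(1/\epsilon)$
consecutive stacks $\calS_j$. Each has $s_j\le\epsilon P$ slots or consists of a
single layer. Put $\Sigma_j=s_1+\dots+s_j$. The parameters of the first $j$
stacks range over an affine space of dimension at most $\min\{\Mt,\Sigma_j\}$.
Together with $\zeta$, they are affine functions of
\[
 r_j=\min\{\Mt,\Sigma_j\}+d
\]
variables.

Fix the patterns of all $m$ inputs in the stacks before $\calS_j$. Wherever these
patterns occur, the inputs of $\calS_j$ agree with fixed polynomials of degree at
most $P$ in the $r_j$ variables. By Lemma~\ref{lem:reduction}, there are at most
$P^{O(r_j)}J_{r_j}(\calS_j)$ ways to extend the patterns through $\calS_j$. The
final comparisons form a stack with one unit, with $t_i$ as an additional input
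coordinate. They contribute a factor $P^{O(\Mt)}$.

Apply Lemma~\ref{lem:joint}, using its last assertion when $s_j>\epsilon P$. The
binary logarithm of the number of vectors is at most
\[
 \kappa\sum_{j:\,s_j\le\epsilon P}s_j\min\{\Mt,\Sigma_j\}
 +2\epsilon\Mt P+O_\epsilon(\Mt\log P+P).
\]
The sum is part of an upper Riemann sum for the increasing function
$\min\{\Mt,t\}$, and its intervals have length at most $\epsilon P$. It is
therefore at most
\[
 \int_0^P\min\{\Mt,t\}\,dt+\epsilon P\Mt=\Mt(P-\Mt/2)+\epsilon P\Mt.
\]
Now $\Mt\log P+P=o(\Mt P)$ and $\overline B\ge\kappa\Mt P/2$. Since $\epsilon$ is
arbitrary, the proposition follows.
\end{proof}

\subsection{Completion of the minimax lower bound}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:capacity} to $m=\min\{\calV(M,P),P^2\}$ shattered
points. It gives $m\le(1+o(1))\overline B<P^2$, which proves the bound on
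$\calV(M,P)$.

Now fix an admissible pair, and let $\varepsilon$ exceed its worst-case $L^p$
error on $\calH$. Put $n=P^{\lceil3/\alpha\rceil}$, and let $x_i$ range over the
lower corners of the $n^d$ subcubes of side $1/n$. For $f\in\calH$, choose $\xi$
with $\|f-\Phi_{\calA(\xi)}\|_p\le\varepsilon$. If $p<\infty$, averaging yields a
shift $\zeta\in[0,1/n)^d$ such that
\[
 n^{-d}\sum_i\bigl|f(x_i+\zeta)-\Phi_{\calA(\xi)}(x_i+\zeta)\bigr|^p
 \le\varepsilon^p.
\]
If $p=\infty$, take $\zeta=0$.

Clip each value $\Phi_{\calA(\xi)}(x_i+\zeta)$ to $[-1,1]$ and round it up to a
multiple of $1/n$. Let $g$ take the resulting value on the $i$th subcube. Then
\[
 \|f-g\|_p\le\varepsilon+1/n+(\sqrt d/n)^\alpha=\varepsilon+O(P^{-3}).
\]
The function $g$ is determined by comparing the $n^d$ network values with the
$2n+1$ multiples of $1/n$ in $[-1,1]$. By Proposition~\ref{prop:capacity}, at most
$2^{(1+o(1))\overline B}$ functions $g$ arise as $f$ varies. Hence
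\[
 h_1\bigl(\varepsilon+O(P^{-3})\bigr)\le(1+o(1))\overline B.
\]
By the definition of $H_p$ and the monotonicity of $h_1$, this forces
\[
 \varepsilon+O(P^{-3})\ge(1-o(1))(H_p/\overline B)^{\alpha/d}.
\]
The term $O(P^{-3})$ is negligible, because $\overline B^{-\alpha/d}\ge P^{-2}$.
All estimates are uniform in the pair, so we may take the infimum.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When $1\ll M\ll P$, the best affine latent parameterization is worth
$(\kappa+o(1))MP$ bits, with $\kappa=(\log_26)/12$. This holds both for
shattering and for the $L^p$ approximation of H\"older functions with
$p<\infty$. The constant is the largest exponential growth rate of the number of
linear regions per parameter, and networks of width two attain it. Neither a
different architecture nor a more elaborate affine generator improves the leading
term.

Three constants remain undetermined. In the uniform norm, our construction
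transmits the input alongside the chain and loses the factor
$\chi_d^{\alpha/d}$; we do not know how much of this loss is necessary. When $M$
is comparable to $P$, loading and reading compete for the same slots, and our
capacity bounds differ by a factor of at most two. For bounded $M$, the cost of
choosing the weights in Lemma~\ref{lem:joint} is no longer negligible, and we
have not excluded a constant larger than $\kappa$.

\end{document}
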